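# RANDOM SEQUENCES FOR DISTANCE-PRESERVING GRAPH REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Writing a graph as one sequence distorts its distances. Ito, Koutra and Wiens use this fact to motivate covers by spanning trees, whose distortion they measure in expectation. We ask how well sequences do when they too are measured in expectation, and determine the answer for every graph up to a universal constant. Bounded distortion has exactly two obstructions: the $\ell_1$ distortion $c_1$, and an imbalance $\kappa$ that compares the densest part of the graph with the whole. The optimal distortion lies between $\max(c_1,\kappa/3)$ and $O(c_1\kappa)$, and both bounds are tight. It is $\Theta(\kappa)$ on trees and $\Theta(c_1)$ on vertex-transitive graphs, where no distribution over trees beats random sequences by more than a constant factor. The main step is a rounding theorem: in any finite $\ell_1$ metric, some random ordering stretches every pair, in expectation, by at most a constant times the local density. Earlier rounding methods lose a factor $O(\sqrt{\log n}\log\log n)$ on these metrics.

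## 1 INTRODUCTION

Sequence-based canonicalization orders the nodes of a graph and passes the result to a sequence model. Ito et al. (2026) show that the distortion of any one ordering is at least the graph bandwidth, which is large on stars, cliques and complete binary trees. They argue that the limitation persists when several sequences are used. They therefore propose Canonical Tree Cover Neural Networks (CTNNs), which aggregate over spanning trees, and evaluate them by *expected* distortion.

This comparison changes two things at once: sequences become trees, and one representative becomes a distribution. The second change matters by itself. On the $n$-node star, a uniformly random ordering gives all pairs the same expected distance, so distortion falls from $\Theta(n)$ to $2$. On the $m\times m$ grid, averaging the row-major and column-major orderings reduces it from $\Omega(m)$ to at most $(m+1)/(m-1)$. Averaging does not always help, however. Attach a path of length $n/2$ to a star with $n/2$ leaves, and every distribution over orderings has distortion $\Omega(n)$. **Which graphs can random sequences represent with low distortion?**

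We answer this question through the following contributions:

- **Optimal Expected Distortion.** Up to a universal constant, the optimum is the sum of the $\ell_1$ distortion and a normalized expected bandwidth (Theorem 4.1).
- **Constant-Factor Rounding of $\ell_1$ Metrics.** The expected bandwidth of every $\ell_1$ metric is within a universal constant of its local density (Theorem 4.2). For ordinary bandwidth this fails even on trees.
- **Two Obstructions.** A family of graphs has bounded expected sequence distortion if and only if its $\ell_1$ distortion and its imbalance are bounded (Theorem 4.3).
- **Sequences Versus Trees.** The factor by which any tree distribution improves on random sequences is at most a constant times the imbalance. This is attained on every tree (Corollary 5.1).

## 2 BACKGROUND AND PRELIMINARIES

We fix notation, define the distortion of a random sequence, and review the layout results closest to ours.

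### 2.1 NOTATION ON GRAPHS AND METRICS

Let $X=(V,d)$ be a metric space with $n\ge2$ points and closed balls $B(x,t)$. Graphs are connected, unweighted, and carry the shortest-path metric. An ordering is a bijection $\sigma:V\to\{1,\dots,n\}$, and $d_\sigma(u,v)=|\sigma(u)-\sigma(v)|$.

A finite metric is $\ell_1$ if and only if it is a nonnegative combination of cut pseudometrics $|\mathbb 1_A(u)-\mathbb 1_A(v)|$. The $\ell_1$ distortion $c_1(X)$ is the least $c$ such that $d\le\delta\le cd$ for some $\ell_1$ metric $\delta$. It equals $1$ on trees, is always $O(\log n)$ (Bourgain, 1985), and is $\Omega(\log n)$ on bounded-degree expanders (Linial et al., 1995).

Define the *local density* and the *imbalance* by

$$\Delta(X)=\max_{T\subseteq V,\ |T|\ge2}\frac{|T|}{\operatorname{diam}T},\qquad \kappa(X)=\Delta(X)\,\frac{\operatorname{diam}X}{n}\ \ge 1 .$$

On a graph, $\Delta$ is within a factor $2$ of $\max_{x,\,t\ge1}|B(x,t)|/t$. Breadth-first search therefore estimates both quantities.

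### 2.2 EXPECTED DISTORTION OF SEQUENCES

We apply Definition 5.1 of Ito et al. (2026) to orderings.

**Definition 2.1** (Expected sequence distortion). $D_{\rm seq}^*(X)$ is the least $D$ for which some random ordering $\sigma$ and some $r>0$ satisfy

$$r\,d(u,v)\le\mathbb E\,d_\sigma(u,v)\le D\,r\,d(u,v)\qquad\text{for all }u,v\in V.$$

**Definition 2.2** (Expected bandwidth). $\varphi^*(X)$ is the minimum, over random orderings, of $\max_{u\ne v}\mathbb E\,d_\sigma(u,v)/d(u,v)$.

On a graph the maximum is attained at an edge. Restricting Definition 2.2 to deterministic orderings thus gives the usual bandwidth.

### 2.3 BANDWIDTH AND SPREADING METRICS

Kenyon et al. (2004) study the distortion of a single bijection between two metrics. Bandwidth is within a polylogarithmic factor of local density (Feige, 2000), but the ratio is unbounded on trees (Chung and Seymour, 1989).

Bounds on $\varphi^*$ follow by minimax from algorithms that round spreading metrics for minimum linear arrangement (Even et al., 2000). The method of Rao and Richa (2004) gives $\varphi^*=O(\Delta\log n)$, and $O(\Delta\log\log n)$ on planar graphs. Charikar et al. (2010) and Feige and Lee (2007) obtain the factor $O(\sqrt{\log n}\log\log n)$ for metrics of negative type, which include $\ell_1$ metrics. We know of no better earlier bound for $\ell_1$. Approximation algorithms for linear arrangement remain an active subject (see, e.g., arXiv:2612.36378), but our question is structural and we make no claim about running time.

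## 3 LIMITATIONS OF RANDOM SEQUENCES

Two constraints survive averaging. First, an average of line metrics is $\ell_1$. Second, a sequence has only $n$ positions, which forces $r\le n/\operatorname{diam}X$, while a dense subset must still occupy many positions.

**Proposition 3.1** (Lower bounds). *For every $X$, we have $\varphi^*(X)\ge\Delta(X)/3$ and*

$$D^*_{\rm seq}(X)\ \ge\ \max\Big\{c_1(X),\ \varphi^*(X)\frac{\operatorname{diam}X}{n}\Big\}\ \ge\ \max\Big\{c_1(X),\ \frac{\kappa(X)}3\Big\}.$$

Proofs are collected in Appendix A. The star with a long path attached, which we call a broom, has $\kappa=\Theta(n)$. Stars, cliques and complete binary trees have bounded $c_1$ and $\kappa$, so the proposition gives only a constant lower bound for them.

## 4 DISTORTION BOUNDS FOR RANDOM SEQUENCES

We first show that the middle expression in Proposition 3.1 is always correct up to a constant. We then bound the expected bandwidth appearing in it.

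### 4.1 FROM EXPECTED BANDWIDTH TO EXPECTED DISTORTION

An ordering with small stretch may place distant nodes side by side. To repair this, we draw a random bipartition from an $\ell_1$ embedding and shift one side cyclically by a random amount.

**Theorem 4.1** (Optimal expected distortion). *For every $X$,*

$$D^*_{\rm seq}(X)\le 64\,c_1(X)+512\,\varphi^*(X)\frac{\operatorname{diam}X}{n}.$$

*Hence $D^*_{\rm seq}=\Theta(c_1+\varphi^*\operatorname{diam}X/n)$, with universal constants.*

### 4.2 EXPECTED BANDWIDTH OF $\ell_1$ METRICS

**Theorem 4.2** (Constant-factor rounding). *Every finite $\ell_1$ metric space $X$ has a random ordering such that*

$$\mathbb E\,d_\sigma(u,v)\le 2\cdot10^8\,\Delta(X)\,d(u,v)\qquad\text{for all }u,v.$$

*Consequently, $\varphi^*\le2\cdot10^8\,c_1\Delta$ for every finite metric space.*

Recursive cutting may charge a short pair at each of $\log n$ scales. We avoid this by strengthening the induction. From the budget of each subproblem we subtract the cheapest cost of approximating its metric, up to an additive error equal to its size.

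The induction has two cases. If some ball of moderate radius is heavy, linear programming duality yields either one cheap cut or many nested cuts that pay for themselves. Cutting at many levels of similar weight is an idea of Rao and Richa (2004). If no such ball is heavy, we shrink the radius around each point until the density reaches a small threshold, as in a Calderón–Zygmund stopping time, and contract the resulting clusters. Small subsets of the contracted space have much lower density, so induction orders them cheaply.

### 4.3 CHARACTERIZATION AND INVARIANCE

Proposition 3.1 and the two preceding theorems combine to give our main conclusion.

**Theorem 4.3** (Two obstructions). *There is a universal constant $C$ such that every finite metric space satisfies*

$$\max\{c_1,\kappa/3\}\ \le\ D^*_{\rm seq}\ \le\ C\,c_1\,\kappa .$$

In particular, a metric is within a bounded factor of a rescaled average of the metrics $d_\sigma$ exactly when $c_1$ and $\kappa$ are bounded. The probabilistic invariance of CTNNs is available at no further cost.

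**Corollary 4.4** (Invariant finite covers). *Each graph $G$ has a distribution over orderings with expected distortion $O(D^*_{\rm seq}(G))$, and these distributions can be chosen to commute with graph isomorphisms. With probability at least $1-1/n$, the average over $O(\operatorname{diam}G\cdot\log n)$ independent samples also has distortion $O(D^*_{\rm seq}(G))$.*

## 5 RANDOM SEQUENCES VERSUS TREE COVERS

Let $D^*_{\rm tree}(G)$ be the least expected distortion of any distribution over spanning trees of $G$, with rescaling allowed as in Definition 2.1. It is a lower bound for uniform spanning trees and for every CTNN cover.

**Corollary 5.1** (What trees can gain).

1. *Every graph satisfies $D^*_{\rm seq}\le C\kappa\,D^*_{\rm tree}$.*
2. *On any family with bounded $c_1$, including trees, $D^*_{\rm seq}=\Theta(\kappa)$.*
3. *On vertex-transitive graphs, $D^*_{\rm seq}=\Theta(c_1)=O(D^*_{\rm tree})$.*
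4. *For large $N$ and $1\le k\le N/\log N$, some graph on $\Theta(N)$ nodes has $c_1=\Theta(\log N)$, $\kappa=\Theta(k)$ and $D^*_{\rm seq}=\Theta(c_1\kappa)$.*

Part 2 covers series-parallel graphs, which have bounded $c_1$ (Gupta et al., 2004). Given the recent theorem that planar graphs have bounded $c_1$ (OpenAI, 2026), it covers all planar graphs. No other result here uses that preprint.

Table 1: Distortion of one sequence (bandwidth lower bound) and of the best random sequence.

| Graph | One sequence | Random sequence |
|---|---|---|
| Clique | $\Omega(n)$ | $1$ |
| Star | $\Omega(n)$ | $\le2$ |
| Complete binary tree | $\Omega(n/\log n)$ | $O(1)$ |
| Square grid | $\Omega(\sqrt n)$ | $1+o(1)$ |
| Bounded-degree expander | $\Omega(n)$ | $\Theta(\log n)$ |
| Broom | $\Omega(n)$ | $\Theta(n)$ |

## 6 CONCLUSION

When sequences and trees are judged by the same criterion, large bandwidth no longer separates them. The advantage of trees in expected distortion is bounded by the imbalance, which is easy to estimate from the graph.

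Our results concern distances and do not predict the accuracy of trained models. They use the scale factor in the definition of distortion: unscaled stretch is at least $\Delta/3$ for every random sequence, which may matter to a recurrent encoder. We have not optimized the constants, and the number of sequences needed for near-optimal distortion remains open.

## A MATHEMATICAL PROOFS

### A.1 LIMITATIONS OF RANDOM SEQUENCES

*Proof of Proposition 3.1.* In any ordering, the mean of $d_\sigma$ over pairs of distinct points of $T$ is at least $(|T|+1)/3$. Taking expectations gives $\varphi^*\operatorname{diam}T\ge|T|/3$.

Now let $\sigma,r,D$ be as in Definition 2.1. The metric $\mathbb E\,d_\sigma$ is $\ell_1$, so $D\ge c_1$. A pair at maximum distance gives $r\operatorname{diam}X\le n$, and therefore $\varphi^*\le Dr\le Dn/\operatorname{diam}X$. $\square$

### A.2 FROM EXPECTED BANDWIDTH TO EXPECTED DISTORTION

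*Proof of Theorem 4.1.* Put $L=\operatorname{diam}X$. Choose $\delta(u,v)=\sum_Aa_A|\mathbb 1_A(u)-\mathbb 1_A(v)|$ with $d\le\delta\le c_1d$. We use the standard exponential transform of an $\ell_1$ metric (Deza and Laurent, 1997). Select each cut $A$ independently with probability $1-e^{-a_A/L}$, and color the cells of the common refinement by independent fair coins. Then $u$ and $v$ receive different colors with probability

$$q(u,v)=\frac{1-e^{-\delta(u,v)/L}}2\in\Big[\frac{d(u,v)}{4L},\ \frac{c_1d(u,v)}{2L}\Big].$$

Let $S$ be a color class of size at least $n/2$. Independently, draw $\sigma_0$ attaining $\varphi^*$ and draw $k$ uniformly from $\{0,\dots,n-1\}$. Set

$$p(x)=\sigma_0(x)\quad(x\in S),\qquad p(x)=\big((\sigma_0(x)+k)\bmod n\big)+\tfrac12\quad(x\notin S).$$

Let $\sigma$ sort $V$ by $p$, so that $d_\sigma(u,v)\le2|p(u)-p(v)|$. Condition on $S$ and $\sigma_0$.

Suppose $u,v$ have the same color, and let $j=d_{\sigma_0}(u,v)$. Then $\mathbb E|p(u)-p(v)|$ is $j$ or $2j(n-j)/n$. Hence $\mathbb E\,d_\sigma(u,v)\le4j$.

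Suppose instead that $u\in S$ and $v\notin S$. Then $p(v)$ is uniform on $n$ half-integers. If $d_\sigma(u,v)\le m$, fewer than $m$ points of $p(S)$ lie strictly between $p(u)$ and $p(v)$. At most $n/2$ integer positions are missing from $p(S)$, so at most $2m+n/2$ values of $p(v)$ have this property. Taking $m=\lfloor n/8\rfloor$ gives $\Pr[d_\sigma(u,v)>n/8]\ge1/4$. Hence $n/32\le\mathbb E\,d_\sigma(u,v)\le n$.

Removing the conditioning yields

$$\frac n{128L}\,d\ \le\ \mathbb E\,d_\sigma\ \le\ \Big(4\varphi^*+\frac{c_1n}{2L}\Big)d. \tag{1}$$

The ratio of the two coefficients is the claimed bound. $\square$

### A.3 EXPECTED BANDWIDTH OF $\ell_1$ METRICS

Fix the constants

$$M=10^8,\qquad\theta=10^{-5},\qquad\eta=10^{-15}.$$

An *instance* consists of a finite $\ell_1$ metric space $(V,d)$, positive masses $\mu$ on its points, and weights $w_e\ge0$ on its unordered pairs. It is *spread* if $M\mu(T)\le\operatorname{diam}T$ whenever $|T|\ge2$. Subsets of a spread instance are spread.

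In an ordering, the *span* of a pair is the total mass of its two points and of all points between them. For $S\subseteq V$, let $\operatorname{opt}(S)$ be the minimum of $\sum_{e\subseteq S}w_e\operatorname{span}(e)$ over orderings of $S$. Define

$$W(S)=\sum_{e\subseteq S}w_ed(e),\qquad U(S)=2W(S)-\Phi(S),$$

$$\Phi(S)=\min\Big\{\sum_{e\subseteq S}w_e\rho(e):\ \rho\text{ a pseudometric on }S,\ \ d-\mu(S)\le\rho\le2d\Big\}.$$

**Proposition A.1** (Strengthened bound). *Every spread instance satisfies $\operatorname{opt}(V)\le U(V)$.*

*Proof of Theorem 4.2 from Proposition A.1.* Give each point mass $1/(M\Delta)$. The instance is then spread. Since $U\le2W$, every $w$ admits an ordering with $\sum_e w_ed_\sigma(e)\le2M\Delta\sum_e w_ed(e)$. The minimax theorem gives one random ordering with $\mathbb E\,d_\sigma\le2M\Delta\,d$ on all pairs.

For a general metric, apply this to an $\ell_1$ metric $\delta$ with $d\le\delta\le c_1d$. Its local density is at most that of $d$. $\square$

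We prove Proposition A.1 by induction on $|V|$. Both sides vanish on a single point. For the next two lemmas, let $V$ be spread with $|V|\ge2$, and assume the proposition for all spread instances with fewer points. Put

$$s=\mu(V),\qquad R=10^6s,\qquad\text{so that }\operatorname{diam}V\ge100R.$$

**Lemma A.2** (A heavy ball). *If $\mu(B(v,R))\ge\eta s$ for some $v\in V$, then $\operatorname{opt}(V)\le U(V)$.*

*Proof.* **Step 1: Duality.** For $S\subseteq V$, consider simple paths $\omega$ with at least one step in the complete graph on $S$. Write $\operatorname{len}(\omega)$ for the $d$-length of $\omega$ and $\operatorname{disp}(\omega)$ for the distance between its ends. We claim that

$$U(S)=\min\ \sum_e2d(e)\,\xi_e+\sum_\omega y_\omega\big(2\operatorname{len}(\omega)-\operatorname{disp}(\omega)+\mu(S)\big), \tag{2}$$

where the minimum is over $\xi,y\ge0$ with $\xi_e+\sum_{\omega\ni e}y_\omega\ge w_e$ for all $e\subseteq S$.

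Write the dual variable of $e$ as $2d(e)-\rho_e$. The dual maximizes $2W(S)-\sum_e w_e\rho_e$ subject to $0\le\rho_e\le2d(e)$ and $\sum_{e\in\omega}\rho_e\ge\operatorname{disp}(\omega)-\mu(S)$. Replacing $\rho$ by its shortest-path pseudometric preserves feasibility and does not decrease the objective. This proves (2).

Take optimal $\xi,y$ and an optimal pseudometric $\rho$ for $S=V$. Complementary slackness gives two facts:

- If $\rho(e)>0$, then $\xi_e=0$, so $w_e\le\sum_{\omega\ni e}y_\omega$.
- If $y_\omega>0$, then $\omega$ has $\rho$-length $\operatorname{disp}(\omega)-s$. Since $\rho\ge d-s$, it is a $\rho$-geodesic.

**Step 2: Splitting paths.** Take an ordered partition of $V$ into at least two nonempty parts. Order each part optimally and concatenate. Let $\Gamma$ be the cost of the pairs joining different parts.

Each path breaks into *segments*, its maximal subpaths inside one part. Let $\operatorname{cut}(\omega)$ be the total $d$-length of its steps between parts. Let $\operatorname{ex}(\omega)$ be the sum, over its segments with at least one step, of the mass of the part containing the segment.

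The segment lengths sum to $\operatorname{len}(\omega)-\operatorname{cut}(\omega)$. Their displacements sum to at least $\operatorname{disp}(\omega)-\operatorname{cut}(\omega)$. Together with $\xi$, the segments are feasible for (2) in each part. The induction hypothesis therefore gives

$$\operatorname{opt}(V)\le U(V)+\Gamma+\sum_\omega y_\omega\big(\operatorname{ex}(\omega)-s-\operatorname{cut}(\omega)\big). \tag{3}$$

It remains to choose a partition for which the terms after $U(V)$ have nonpositive sum.

**Step 3: Levels.** Let $f=\rho(v,\cdot)$ and $I=[2R,3R]$. For $t\in I$,

$$B(v,R)\subseteq\{f\le t\}\subseteq B(v,4R)\ne V.$$

A pair *crosses* $t$ if exactly one of its points has $f\le t$. Put $Y=\sum_\omega y_\omega$, and let $N(t)$ be the $y$-weighted number of steps crossing $t$. By Step 1, the pairs crossing $t$ have total $w$-weight at most $N(t)$.

On a geodesic, the portion between the first and last vertices with $f\le3R$ has $\rho$-length at most $6R$. At most two other steps cross any level in $I$. Hence

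$$\int_IN(t)\,dt\le8RY. \tag{4}$$

**Step 4: One light level.** Suppose that $N(t)\le\eta Y/2$ for some $t\in I$, and split $V$ at $t$. The outer part has mass at most $(1-\eta)s$. The inner part is either a single point or has mass at most $8R/M\le(1-\eta)s$. The segments have total weight $Y+N(t)$, and $\Gamma\le sN(t)$. The terms after $U(V)$ in (3) sum to at most

$$sN(t)+(1-\eta)s\,(Y+N(t))-sY\le2sN(t)-\eta sY\le0.$$

**Step 5: Many comparable levels.** Otherwise $Y>0$, and (4) shows that $\eta Y/2<N\le16Y$ on a subset of $I$ of measure at least $R/2$. Since $32/\eta<2^{55}$, there are $h>0$ and $\Theta\subseteq I$ of measure at least $R/110$ such that $h<N\le2h$ on $\Theta$.

Cut at every level of $\Theta$ and order the nonempty parts by $f$. Between each two consecutive parts, fix one level of $\Theta$ that separates them. A pair joining different parts can enter, leave or pass over a part $P$ only by crossing one of the at most two fixed levels next to $P$. Thus

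$$\Gamma\le4hs,\qquad\sum_\omega y_\omega\operatorname{ex}(\omega)\le sY+4hs,$$

where $sY$ accounts for initial segments. Since $f$ is $2$-Lipschitz for $d$,

$$\sum_\omega y_\omega\operatorname{cut}(\omega)\ge\frac12\int_\Theta N(t)\,dt\ge\frac{hR}{220}>8hs.$$

Now (3) gives the result. $\square$

**Lemma A.3** (No heavy ball). *If $\mu(B(x,R))<\eta s$ for every $x\in V$, then $\operatorname{opt}(V)\le U(V)$.*

*Proof.* **Step 1: Clusters.** Let $r(x)$ be the least $r>0$ such that

$$M\mu(B(x,t))\le\theta t\qquad\text{for all }t\in[r,R]. \tag{5}$$

Since $\mu(x)>0$ and $M\eta/\theta=1/100$, this number exists and is at most $s/100$. By minimality, equality holds in (5) at $t=r(x)$.

Start with $V_1=V$. While $V_i$ is nonempty, choose $z_i\in V_i$ maximizing $r$, and put $r_i=r(z_i)$. Among the sets $P_i$ with

$$V_i\cap B(z_i,2r_i)\subseteq P_i\subseteq V_i\cap B(z_i,4r_i),$$

choose one minimizing $b_i=w(P_i,V_i\setminus P_i)$. Set $V_{i+1}=V_i\setminus P_i$.

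The *clusters* $P_i$ partition $V$. The radii are nonincreasing, and $d(z_i,z_j)>2r_i$ for $i<j$. Thus the balls $B(z_i,r_i)$ are disjoint, with masses exactly $\theta r_i/M$. Combining this with (5) and the hypothesis of the lemma gives:

- **(a)** $\operatorname{diam}P_i\le8r_i$ and $\mu(P_i)\le4\theta r_i/M$. In particular, $P_i\ne V$.
- **(b)** The indices $j>i$ with $d(z_i,z_j)\le16r_i$ satisfy $\sum r_j\le17r_i$, because their balls lie in $B(z_i,17r_i)$.
- **(c)** For $x\in V$, the clusters meeting $B(x,R/2)$ have total mass at most $\eta s$ and satisfy $\sum r_j\le s/100$, because they and their balls lie in $B(x,R)$.

Call a pair *cut* if it joins different clusters. Put

$$W_\times=\sum_{e\text{ cut}}w_ed(e),\qquad\Phi_*=\sum_i\Phi(P_i),\qquad Q=\sum_ir_ib_i.$$

**Step 2: $\Phi(V)\le\frac32W_\times$.** Give each cut pair $e$ length $d(e)$ and every other pair length zero. Let $\rho_0$ be the resulting shortest-path pseudometric.

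Divide any path into consecutive pieces as follows. A piece starting at $x$ ends at its first vertex outside $B(x,R/2)$, or at the end of the path. The zero-length steps of this piece lie in clusters meeting $B(x,R/2)$. By (a) and (c), the images of those clusters under $d(x,\cdot)$ are covered by intervals of total length at most $0.08s$. The length of the piece is therefore at least its displacement minus $0.08s$.

Every piece except the last has displacement greater than $R/2$. It follows that $\rho_0\ge\frac23d-0.08s$. Also $\rho_0\le d$, so $\frac32\rho_0$ is feasible for $\Phi(V)$. It vanishes inside clusters, which proves the claim.

**Step 3: $Q\le816\,(W_\times+\Phi_*)$.** By max-flow min-cut, $V_i$ carries a flow $F_i$ of value $b_i$, with capacities $w$, from $B(z_i,2r_i)$ to the complement of $B(z_i,4r_i)$. Decompose it into simple paths, each stopped at its first vertex outside $B(z_i,4r_i)$. The flows for different $i$ may overlap, so we charge only part of each.

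Embed $V$ isometrically in a normed space and draw each cut pair as a straight line. Let $K=408$.

- A point $p$ of the space *serves* the $K$ largest indices $i$ with $\|p-z_i\|\le4r_i$.
- A cluster $P_k$ *serves* the $K$ largest indices $i\le k$ for which $B(z_i,4r_i)$ meets $P_k$.

If fewer than $K$ indices qualify, all of them are served. Let $d_i(e)$ be the length of the portion of a cut pair $e$ that serves $i$. Then $\sum_id_i(e)\le Kd(e)$.

Fix $i$, and let $f=\|\cdot-z_i\|$. To each index $j$ in (b), associate the interval $[f(z_j)-12r_j,\ f(z_j)+12r_j]$. These intervals have total length at most $24\cdot17r_i=Kr_i$. Call $t\in(2r_i,4r_i)$ *good* if it lies in fewer than $K$ of them. The good levels have measure at least $r_i$.

A point $p$ with $f(p)$ good serves $i$. Otherwise, $K$ indices $j>i$ would satisfy $\|p-z_j\|\le4r_j$. Each would occur in (b), and its interval would contain $f(p)$.

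Similarly, suppose $k\ge i$ and $P_k$ meets $B(z_i,4r_i)$ but does not serve $i$. Then $K$ indices $j\in(i,k]$ satisfy $P_k\subseteq B(z_j,4r_j+8r_k)\subseteq B(z_j,12r_j)$. Each occurs in (b), so the convex hull of $f(P_k)$ contains no good level.

Break a path of $F_i$ into cut pairs and segments inside clusters. Every good level lies between the $f$-values at the ends of a cut pair or of a segment with at least one step. The cluster $P_k$ of such a segment has $k\ge i$ and meets $B(z_i,4r_i)$. Since $f$ is $1$-Lipschitz, the two preceding paragraphs give

$$r_i\le\sum_{e\text{ cut, on the path}}d_i(e)\ +\sum_{\substack{\text{segments }\omega\text{ in}\\ \text{clusters serving }i}}\operatorname{disp}(\omega). \tag{6}$$

Let $\rho_k$ attain $\Phi(P_k)$. A segment in $P_k$ has displacement at most its $\rho_k$-length plus $\mu(P_k)$. Weighted by $F_i$, these $\rho_k$-lengths sum to at most $\Phi(P_k)$.

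Each path of $F_i$ starts in $P_i$ and ends outside it, so every segment is adjacent to a cut pair on its path. The segments of $F_i$ in $P_k$ thus have total weight at most $w(P_k,V\setminus P_k)$.

Sum (6) over the weighted paths of all the flows. Each cluster serves at most $K$ indices, so

$$Q\le K\Big(W_\times+\Phi_*+\sum_k\mu(P_k)\,w(P_k,V\setminus P_k)\Big).$$

By (a) and the monotonicity of the radii, the last sum is at most $8\theta Q/M\le Q/(2K)$. This proves the claim.

**Step 4: Ordering the clusters.** Form an instance on $Z=\{z_i\}$ with metric $d$, masses $\mu'(z_i)=\mu(P_i)$, and weights $w'(z_i,z_j)=w(P_i,P_j)$. Use primes for its quantities. We show by induction on $|A|$ that every $A\subseteq Z$ satisfies

$$\operatorname{opt}'(A)\le\Big(6\theta+\frac{8\mu'(A)}R\Big)W'(A). \tag{7}$$

First suppose $\mu'(A)\le\theta s/100$. We check that $A$ is spread for the metric $3\theta d$. Let $T\subseteq A$ have at least two points and diameter $L$.

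- If $3L>R$, then $M\mu'(T)\le\theta R\le3\theta L$.
- If $3L\le R$, note that every $z_j\in T$ has $r_j<L/2$. All the corresponding clusters therefore lie in $B(z,3L)$ for any $z\in T$, and (5) gives $M\mu'(T)\le3\theta L$.

Since $\mu'(A)<s$, we have $|A|<|V|$. The hypothesis of the main induction, with $U\le 2W$, now yields $\operatorname{opt}'(A)\le6\theta W'(A)$.

Next suppose $\mu'(A)>\theta s/100$, which exceeds $2\eta s$. By (c), at least half the mass of $A$ is farther than $R/2$ from any given point of $A$. Hence

$$\sum_{\{z,z'\}\subseteq A}\mu'(z)\mu'(z')\,d(z,z')\ge\frac{R\,\mu'(A)^2}8.$$

The metric $d$ is a nonnegative combination of cuts. This is the only place where the $\ell_1$ assumption is used. Some nontrivial cut $(A_1,A_2)$ of $A$ must then satisfy

$$\frac{w'(A_1,A_2)}{\mu'(A_1)\mu'(A_2)}\le\frac{8W'(A)}{R\,\mu'(A)^2}.$$

Assume $\mu'(A_1)\le\mu'(A_2)$, and concatenate optimal orderings of the two sides. The pairs between them cost at most $\mu'(A)\,w'(A_1,A_2)\le8\mu'(A_1)W'(A)/R$. By (7) for smaller sets, the remaining pairs cost at most $(6\theta+8\mu'(A_2)/R)\,W'(A)$. Adding the two bounds proves (7).

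**Step 5: Conclusion.** A pair $e$ joining $P_i$ to $P_j$, with $i<j$, has $d(z_i,z_j)\le d(e)+8r_i$. By Step 3,

$$W'(Z)\le W_\times+8Q\le6529\,(W_\times+\Phi_*).$$

For $A=Z$, the coefficient in (7) is $6.8\cdot10^{-5}$. Hence $\operatorname{opt}'(Z)\le\frac12(W_\times+\Phi_*)$.

Arrange the clusters in an optimal order for $Z$, and order each cluster optimally. A cut pair has span at most that of its two centers. The main induction hypothesis and Step 2 give

$$\operatorname{opt}(V)\le\tfrac12(W_\times+\Phi_*)+2\big(W(V)-W_\times\big)-\Phi_*\le2W(V)-\tfrac32W_\times\le U(V).\qquad\square$$

Lemmas A.2 and A.3 cover all cases. This completes the proofs of Proposition A.1 and Theorems 4.2 and 4.3.

### A.4 INVARIANCE AND COMPARISON WITH TREE COVERS

*Proof of Corollary 4.4.* Take the distribution of Section A.2 on one representative of each isomorphism class. Average it over the automorphisms of that graph, and transport it to isomorphic graphs. The result does not depend on the isomorphism used, and (1) still holds.

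For $u\ne v$, the variable $d_\sigma(u,v)/n$ lies in $[0,1]$ and has mean at least $1/(128\operatorname{diam}G)$. Take $O(\operatorname{diam}G\cdot\log n)$ samples. By Chernoff's inequality and a union bound, with probability at least $1-1/n$ every sample mean is between $1/2$ and $3/2$ times its expectation. $\square$

*Proof of Corollary 5.1.* An average of tree metrics is $\ell_1$, so $c_1\le D^*_{\rm tree}$. Parts 1 and 2 now follow from Theorem 4.3.

For Part 3, let $T$ have diameter $t\ge1$, so that it lies in a ball of radius $t$. Centers spaced $2t+1$ apart along a longest geodesic give at least $\operatorname{diam}G/(3t)$ disjoint balls of radius $t$. By transitivity they all have the same size. Hence $|T|\le3tn/\operatorname{diam}G$, which gives $\kappa\le3$.

For Part 4, attach a path of length $\lceil k\log N\rceil$ to a bounded-degree expander on $N$ nodes. The diameter is $\Theta(k\log N)$, and $c_1=\Theta(\log N)$. A set of diameter $t$ has at most $\min(n,2^{O(t)})$ points, so $\Delta=\Theta(N/\log N)$ and $\kappa=\Theta(k)$.

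In any ordering, $\Omega(N)$ prefixes contain between one third and two thirds of the expander, and each such prefix cuts $\Omega(N)$ edges. There are $O(N)$ edges, so $\varphi^*=\Omega(N)$. Proposition 3.1 gives $D^*_{\rm seq}=\Omega(k\log N)$, which matches Theorem 4.3. $\square$
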